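\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ch}{\check{C}}
\newcommand{\ee}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\pers}{pers}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\card}{card}

\title{Stability of the Expectation of a Persistence Weighted Kernel Vector\\ with Optimal Dependence on the Number of Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

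\begin{document}
\maketitle

\begin{abstract}
The persistence weighted kernel turns the persistence diagram of a random point set in $\R^d$ into a random vector in a Hilbert space.
Kusano proved that, for $m$ independent points and weights vanishing on the diagonal to order $\alpha>d+1$, the expectation of this vector is Lipschitz in the $p$-Wasserstein distance between the sampling distributions, with a constant of order $m^{1/p}$.
We show that
(1) the factor $m^{1/p}$ disappears for every $p\geq1$ when one distribution has a density bounded above and below on a convex body, the other being arbitrary on that body;
(2) for regular point processes, which may be dependent, Lipschitz stability holds for all $\alpha\geq1$ and $p>1$ in an averaged Hausdorff distance, with a constant of the optimal order $m^{(d+1-\alpha)/d}$; and
(3) for independent points with bounded densities, it holds even for the unweighted kernel, which is a discontinuous function of the point set.
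\end{abstract}

\section{Introduction}
Topological data analysis describes a data set through its holes.
Given a finite set $X\subset\R^d$, grow a ball around each of its points.
A $q$-dimensional hole of the union appears at some radius $b$ and is filled at some radius $e$.
The pairs $u=(b,e)$ form the \emph{persistence diagram} $D(X)$ \cite{ELZ02}, and $\pers(u)=e-b$ is the \emph{persistence} of $u$.

To average diagrams, one first maps them to a linear space.
The \emph{persistence weighted kernel} (\emph{PWK}) of Kusano, Fukumizu and Hiraoka \cite{KFH18} uses a positive definite kernel $k$ and a weight $w$ to form the \emph{PWK vector}
\[
V(X)=\sum_{u\in D(X)}w(u)k(\cdot,u).
\]
When $X$ has law $\cP$, we write $\Phi(\cP)=\E V(X)$.
For a bounded Lipschitz kernel and the weight $w_{\rm arc}=\arctan(C_{\rm arc}\pers^\alpha)$ with $\alpha>d+1$, Kusano \cite[Theorem 5.5 and Corollary 5.6]{Ku18} proved the stability theorem
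\begin{equation}\label{eq:kusano}
\norm{\Phi(\otimes_{i=1}^m\mu_i)-\Phi(\otimes_{i=1}^m\nu_i)}\leq C\Big(\sum_{i=1}^mW_p(\mu_i,\nu_i)^p\Big)^{1/p}
\end{equation}
for probability measures on a triangulable compact set. Here $W_p$ is the Wasserstein distance.

For i.i.d.\ points the right hand side is $Cm^{1/p}W_p(\mu,\nu)$, so the estimate weakens as the sample grows.
It also excludes the weights $w_1=\pers$ and $w_0\equiv1$ used in the experiments of \cite{Ku18}.
Both limitations come from passing through the Hausdorff distance, which lets a single displaced point move the whole diagram.
We estimate instead how much of the diagram a given set of points can move.

\subsection*{Contributions}
All point sets lie in a convex body $M\subset\R^d$.
We call a random set \emph{regular} if, at the scale $m^{-1/d}$, its local point counts and its gaps have bounded moments (Section \ref{subsec:random}).
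Samples from densities bounded above and below, perturbed lattices and Mat\'ern processes are regular.

(1) For the weights in \eqref{eq:kusano}, we replace the sum by the mean when $\sum_i\mu_i$ is roughly uniform, with no assumption on the $\nu_i$ (Corollary \ref{cor:product}).
In particular, if $\mu$ has a density bounded above and below on $M$, then
\[
\norm{\Phi(\mu^{\otimes m})-\Phi(\nu^{\otimes m})}\leq C\,W_1(\mu,\nu)\quad\text{for all $m$ and all $\nu$ on $M$}.
\]
Some assumption on $\mu$ is necessary (Example \ref{ex:outlier}).

(2) Our main result (Theorem \ref{thm:main}) allows dependent points and random cardinalities, and it uses a weaker distance.
For two regular laws it gives the Lipschitz constant $Cm^{(d+1-\alpha)/d}$ for all $\alpha\geq1$ and $p>1$.
If $1+d/2<\alpha\leq d+1$, or if $d=2$ and $1\leq\alpha\leq3$, then only one law needs to be regular.
The power of $m$ is optimal (Example \ref{ex:grid}), and the threshold $1+d/2$ is optimal up to $O(\sqrt d)$ (Example \ref{ex:spheres}).

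(3) For independent points whose total intensity is roughly uniform and has a bounded density, we prove Lipschitz stability in $W_1$ for weights that do not vanish on the diagonal, including $w_0$ (Theorem \ref{thm:unweighted}).

\subsection*{Related work}
The factor $m^{1/p}$ goes back to the work of Chazal et al.\ \cite{CFLMRW15} on average landscapes.
Divol and Lacombe \cite[Proposition 5.5]{DL21} proved the analogue of \eqref{eq:kusano} for expected diagrams.
They bound the $p$-th power of the partial transport distance by $Cm\,W_{p-s}(\mu,\nu)^{p-s}$ for $s>d$ and $p\geq s+1$, which again grows with $m$.
Divol and Polonik \cite[Corollary 3.2]{DP19} obtained H\"older continuity in the Hausdorff distance for $\alpha>d$, and Arnal, Cohen-Steiner and Divol \cite{ACD24} studied convergence for samples of submanifolds.
Skraba and Turner \cite{ST20} proved Wasserstein stability for point sets with constants depending on the cardinality, which Cao and Monod \cite{CM22} applied to mean diagrams.
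Chazal and Divol \cite[Section 7]{CD18} compare unweighted expected diagrams through the joint densities of the samples, rather than through a transport distance.

We follow the persistence pairing along a path, as in \cite{CEM06,ST20}.
We count points of a diagram by approximation on a triangulation, as in \cite{CEHM10}, after a regularization of Lasry--Lions type \cite{LL86} that is related to Edelsbrunner's skin surfaces \cite{Ed99}.
The step that permits an arbitrary second distribution is Proposition \ref{prop:local}.

\subsection*{Organization}
Section \ref{sec:pre} fixes notation, and Section \ref{sec:moving} contains the deterministic estimates.
Sections \ref{sec:stability} and \ref{sec:unweighted} prove the stability theorems.
Section \ref{sec:examples} discusses their optimality and gives an application.

\section{Preliminaries}\label{sec:pre}
Fix a coefficient field, integers $d\geq2$ and $0\leq q\leq d-1$, and a compact convex set $M\subset\R^d$ with nonempty interior.
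The balls $B(z,r)$ are closed.
By convexity, $\vol(B(z,r)\cap M)\geq cr^d$ for $z\in M$ and $r\leq\diam M$.
Constants $c,C>0$ may depend on $M$, on the exponents involved, and on the regularity constants introduced below. They never depend on $m$.

\subsection{Persistence Diagram}
Let $Z$ be a finite indexed family of points of $M$, possibly with repetitions.
Write $\rho_Z(z)$ for the distance from $z$ to $Z$, with $\rho_\emptyset\equiv\diam M$, and $N_Z(z,r)$ for the number of members of $Z$ in $B(z,r)$.
The diagram $D(Z)$ is the multiset of birth-death pairs $(b,e)$ with $b<e<\infty$ in the degree $q$ homology of the sets $\{\rho_Z\leq t\}\subset\R^d$.
We use the stability theorem \cite{CEH07}: if two tame functions differ by at most $\ee$, then the points of their diagrams can be matched to each other or to the diagonal so that each coordinate moves by at most $\ee$.

A \emph{simplex} is a nonempty set of indices.
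Its \emph{ball} is the smallest ball containing its points, and its \emph{radius} is the radius of this ball.
The simplices of radius at most $t$ form the \v Cech complex $\Ch_t=\Ch_t(Z)$.
By the nerve theorem, this filtration also has the diagram $D(Z)$.

Order the simplices by radius, then by dimension, then lexicographically.
Reduction of the boundary matrix \cite{ELZ02,ZC05} pairs \emph{birth simplices} with \emph{death simplices}, and the radii of a pair are its birth and death times.
The pairing has the following standard properties.
\begin{description}
\item[(P1)] For every pair there is a chain whose last simplex is the death simplex and whose boundary has the birth simplex as its last simplex.
\item[(P2)] The last simplex of a nonzero cycle is not a death simplex.
\item[(P3)] The last simplex of a nonzero boundary of $\Ch_t$ is the birth simplex of a pair with death time at most $t$.
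\end{description}

Call a simplex \emph{essential} if it is not paired with a simplex of the same radius.
Apart from the first vertex, these are the birth and death simplices of the off-diagonal points in all degrees.
They have at most $d+1$ vertices.
A \emph{block} is the set of all simplices with a given ball, and a ball is \emph{empty} if its interior contains no point of $Z$.
We need the following part of the Morse theory of \v Cech complexes \cite{BE17} without a general position assumption.

\begin{proposition}\label{prop:block}
Which simplices of a block are essential depends only on that ordered block.
The ball of an essential simplex is empty and has its center in $M$.
\end{proposition}

\begin{proof}
Smallest enclosing balls are unique, so a face with the same radius has the same ball.
Hence the chain complex of $\Ch_t$ modulo the simplices of smaller radius is a direct sum over blocks.
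The pairs of two simplices of radius $t$ are found by reducing these summands separately.
If a point $v$ of $Z$ is interior to the ball, then the block is closed under adding and removing $v$.
Coning with $v$ shows that the summand is acyclic, so all its simplices are paired within it.
Finally, the center of a smallest enclosing ball lies in the convex hull of the points.
\end{proof}

\subsection{Persistence Weighted Kernel}
Let $k$ be a positive definite kernel on $\R^2$, and let $\norm{\cdot}$ be the norm of its reproducing kernel Hilbert space.
Put $F(u)=w(u)k(\cdot,u)$ on the triangle $\{0\leq b\leq e\leq\diam M\}$, so that $V(Z)=\sum_{u\in D(Z)}F(u)$.
For $\gamma\geq0$, let $L_\gamma$ be the least constant such that, on this triangle,
\[
\norm{F(u)-F(v)}\leq L_\gamma\max\{\pers(u),\pers(v)\}^\gamma\norm{u-v}_\infty .
\]
In particular, $L_0$ is the Lipschitz constant of $F$.

Suppose that $u\mapsto k(\cdot,u)$ is bounded and Lipschitz, as in \cite{Ku18}, and that $w$ is $\pers^\alpha$ or $w_{\rm arc}$ with $\alpha\geq1$.
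The mean value theorem then gives $L_\gamma<\infty$ for $0\leq\gamma\leq\alpha-1$.
For the Gaussian kernel of bandwidth $h$ and $w=\arctan((\pers/h)^\alpha)$, it gives
\begin{equation}\label{eq:scaled}
L_\gamma\leq Ch^{-1-\gamma}\qquad(0\leq\gamma\leq\alpha-1).
\end{equation}

\subsection{Random Point Sets}\label{subsec:random}
Let $m\geq1$ and $h=m^{-1/d}$, and fix constants $(K_a)_{a\geq1}$.
A random finite family $X$ in $M$, or its law, is
\begin{itemize}
\item \emph{upper regular} if $\norm{N_X(z,h)}_{L^a}\leq K_a$ for all $z\in M$ and $a\geq1$;
\item \emph{lower regular} if $\norm{\rho_X(z)}_{L^a}\leq K_ah$ for all $z\in M$ and $a\geq1$;
\item \emph{regular} if it is both.
\end{itemize}
A family $\{\mu_i\}_{i=1}^m$ of probability measures on $M$ is \emph{balanced}, with constant $K$, if $\Lambda=\sum_i\mu_i$ satisfies
\[
\Lambda(B(z,h))\leq K,\qquad \Lambda(B(z,r))\geq K^{-1}(r/h)^d-K\qquad(z\in M,\ 0<r\leq\diam M).
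\]
In that case $X\sim\otimes_i\mu_i$ is regular.
Indeed, $N_X(z,h)$ is a sum of independent indicators with total mean at most $K$, and $\Pr(\rho_X(z)>r)\leq \exp(-\Lambda(B(z,r)))$.
The same argument applies after deleting a bounded number of indices.

For example, the constant family $\mu_i=\mu$ is balanced if $\mu$ has a density bounded above and below on $M$.
A lattice in $M$ is balanced when each site is perturbed by uniform or Gaussian noise of size comparable to the spacing, conditioned to stay in $M$.
In both examples $\Lambda$ has a density bounded by $Cm$.

Fix a maximal $h$-separated set $\cN\subset M$.
It has at most $Cm$ points, and at most $C(r/h)^d$ of them lie in any ball of radius $r\geq h$.
For $z\in M$ and $r\geq h$, let $\cE(X;z,r)$ be the event that $\rho_X>r/2-h$ somewhere in $M\cap B(z,r)$.
If $r\geq8h$, this event forces $\rho_X>r/4$ at a point of $\cN\cap B(z,2r)$.
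Thus upper and lower regularity give, respectively,
\begin{equation}\label{eq:moments}
\norm{N_X(z,r)}_{L^a}\leq C(r/h)^d,\qquad \Pr(\cE(X;z,r))\leq C(r/h)^{-a}\qquad\text{for every }a\geq1 .
\end{equation}
If $\cN'\subset\cN$ is random with $\E\card\cN'\leq m\bar n$, then H\"older's inequality gives
\begin{equation}\label{eq:holder}
\E\sum_{z\in\cN'}\xi_z\leq Cm\,\bar n^{1-\ee}\max_{z\in\cN}\norm{\xi_z}_{L^{1/\ee}}\qquad(0<\ee<1)
\end{equation}
for any random variables $\xi_z\geq0$. No independence is needed here.

\section{Diagrams of moving point sets}\label{sec:moving}
Let $(x_j,y_j)_j$ be finitely many pairs in $M$, and put $X=\{x_j\}$, $Y=\{y_j\}$ and $\delta_j=|x_j-y_j|$.
For $\tau\geq0$, let $z_j(\tau)$ be the point of the segment $[x_j,y_j]$ at distance $(\delta_j-\tau)_+$ from $x_j$.
It is \emph{moving} if $\delta_j>\tau$, and \emph{resting} otherwise.
Let $Z_\tau$ consist of the moving points, with multiplicity, and the distinct resting points.
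As a set, $Z_\tau$ equals $Y$ at $\tau=0$ and $X$ for large $\tau$.
The resting points always belong to $X$.
Write $n(\tau)$ for the number of moving points.

A simplex is moving if one of its vertices is.
A point of $D(Z_\tau)$ is \emph{active} if its birth simplex or its death simplex is moving.
Put
\[
S_\gamma(\tau)=\sum_{u\text{ active}}\pers(u)^\gamma .
\]

\begin{proposition}\label{prop:speed}
If $w$ vanishes on the diagonal and $L_\gamma<\infty$, then
\[
\norm{V(X)-V(Y)}\leq L_\gamma\int_0^\infty S_\gamma(\tau)\,d\tau .
\]
\end{proposition}

\begin{proof}
The radius of a simplex is a semialgebraic $1$-Lipschitz function of $\tau$.
After removing finitely many values of $\tau$, we therefore obtain intervals on which the index set, the moving indices and the order of the radii, including ties, are constant.
On such an interval the pairing is constant, the inactive points are fixed, and each active point has speed at most $1$ in $\norm{\cdot}_\infty$.
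So $V(Z_\tau)$ has speed at most $L_\gamma S_\gamma(\tau)$ there.
At the removed values it is continuous by the stability theorem, because the number of points is bounded and $F$ is continuous and vanishes on the diagonal.
\end{proof}

The next estimate charges the points dying at scale $r$ to the region at distance about $r$ from $Z$.

\begin{proposition}\label{prop:count}
Let $\gamma>d/2$.
For every nonempty finite family $Z$ in $M$ and every $T>0$,
\begin{align}
\sum_{(b,e)\in D(Z),\ e\leq T}(e-b)^\gamma&\leq CT^\gamma\card Z,\label{eq:small}\\
\sum_{(b,e)\in D(Z),\ e>T}(e-b)^\gamma&\leq CT^{\min\{\gamma-d,0\}}\vol\{z\in M:\rho_Z(z)>T/2\}.\label{eq:large}
\end{align}
\end{proposition}

\begin{proof}
We first replace $\rho_Z^2$ by a smoother function with the same diagram.
For a probability vector $\lambda$ on the indices, put $\bar z_\lambda=\sum_j\lambda_jz_j$ and $v(\lambda)=\sum_j\lambda_j|z_j|^2-|\bar z_\lambda|^2\geq0$.
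For $i=1,2$, put
\[
H_i(z,\lambda)=i\,|z-\bar z_\lambda|^2+v(\lambda),\qquad g_i(z)=\min_\lambda H_i(z,\lambda).
\]
Since $H_1=\sum_j\lambda_j|z-z_j|^2$, we have $g_1=\rho_Z^2$ and $\rho_Z^2\leq g_2\leq2\rho_Z^2$.

Let $P$ be the convex hull of $Z$.
Each $H_i$ is convex in $z$ and in $\lambda$ separately.
So the compact semialgebraic set $\{(z,\lambda):z\in P,\ H_i\leq t\}$ projects onto $P\cap\{g_i\leq t\}$ and onto $\{v\leq t\}$ with nonempty convex fibers.
By the Vietoris--Begle theorem, both projections induce isomorphisms in homology, and these commute with the inclusions in $t$.
The same holds with $\R^d$ in place of $P$.
Hence the finite points of the diagram of $g_2|_P$ are the points $(b^2,e^2)$ with $(b,e)\in D(Z)$.

The function $g_2-2|z|^2$ is concave, being a minimum of affine functions.
The function $g_2+2|z|^2$ is convex, because $H_2+2|z|^2=|2z-\bar z_\lambda|^2+\sum_j\lambda_j|z_j|^2$ is jointly convex.
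Take the standard triangulation of a cubical grid, with simplices of diameter $\eta$.
By these two convexity properties, the piecewise linear interpolant $\tilde g$ of $g_2$ satisfies $|\tilde g-g_2|\leq2\eta^2$.

Let $0<\ell\leq r\leq2\diam M$ and $\eta=\sqrt{r\ell}/20$, and put
\[
U_r=\{z\in M:r/4<\rho_Z(z)<2r\}.
\]
A point of $D(Z)$ with $r/2<e\leq r$ and $e-b>\ell$ has $e^2-b^2>r\ell/2$.
By stability, it is matched to an off-diagonal point for $\tilde g|_P$ whose death time is within $2\eta^2$ of $e^2$.

The diagram of $\tilde g|_P$ is computed by the nerves of the convex sets $\Sigma\cap P\cap\{\tilde g\leq t\}$, where $\Sigma$ ranges over the $d$-simplices of the triangulation.
The matched points have distinct death simplices in this nerve.
Each such simplex enters at a value $\tilde g(z)$, where $z\in P$ lies in all the corresponding $\Sigma$.
Then $|g_2(z)-e^2|\leq r^2/100$, so $0.34r<\rho_Z(z)<1.01r$ and $B(z,\eta)\cap M\subset U_r$.
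These balls have bounded overlap, because the triangulation has bounded local complexity.
Thus at most $C(r\ell)^{-d/2}\vol U_r$ points have $r/2<e\leq r$ and $e-b>\ell$.
Summing over $\ell=r/2,r/4,\ldots$ and using $\gamma>d/2$, we get
\begin{equation}\label{eq:shell}
\sum_{r/2<e\leq r}(e-b)^\gamma\leq Cr^{\gamma-d}\vol U_r .
\end{equation}
The sum is empty if $r>2\diam M$.

For \eqref{eq:small}, sum over $r=T,T/2,\ldots$ and use $\vol U_r\leq Cr^d\card Z$.
For \eqref{eq:large}, sum over $r=2T,4T,\ldots$ up to $2\diam M$, and note that each point lies in at most three of the sets $U_r$.
\end{proof}

The moving points may form large clusters, and the number of active points can then be superlinear in $n(\tau)$.
Moreover, the two simplices of an active point can be far apart.
The following estimate nevertheless depends on the moving points only through their number and the resting points around them.

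\begin{proposition}\label{prop:local}
Let $\gamma>d/2$ and $T>0$.
Let $I_T$ be the number of simplices with radius at most $T$ and at most $q+1$ vertices, each vertex being a resting point within distance $2T$ of a moving point.
Then
\[
\sum_{(b,e)\text{ active},\ e\leq T}(e-b)^\gamma\leq CT^\gamma\,(n(\tau)+I_T).
\]
\end{proposition}

\begin{proof}
Let $A$ consist of the moving points and the resting points within distance $2T$ of them.
Then $\card A\leq n(\tau)+I_T$, and every moving simplex of $\Ch_T(Z_\tau)$ is a simplex of $A$.
For $0\leq s<t\leq T$, let $\beta(s,t)$ be the rank of $H_q(\Ch_s(A))\to H_q(\Ch_t(A))$.
We claim that
\begin{equation}\label{eq:rank}
\card\{(b,e)\text{ active}:b\leq s,\ t<e\leq T\}\leq2\beta(s,t)+2I_T .
\end{equation}

For a chain $\zeta$, let $\zeta^\circ$ be its part on the moving simplices.
Let $\zeta$ be a chain of $\Ch_T(Z_\tau)$ of degree $q$ or $q+1$.
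Then $\partial(\zeta^\circ)$ and $\partial\zeta$ agree on moving simplices, and every other simplex of $\partial(\zeta^\circ)$ is counted by $I_T$.
So the condition
\begin{equation}\label{eq:split}
\partial(\zeta^\circ)=(\partial\zeta)^\circ
\end{equation}
amounts to at most $I_T$ linear equations on $\zeta$.

First consider the points in \eqref{eq:rank} whose birth simplex is moving.
By (P1), their birth simplices are the last simplices of linearly independent cycles of $\Ch_s(Z_\tau)$.
Let $\zeta\neq0$ be a combination of these cycles satisfying \eqref{eq:split}.
Then $\zeta^\circ$ is a cycle of $\Ch_s(A)$ whose last simplex is one of these birth simplices.
By (P3), it does not bound in $\Ch_t(Z_\tau)$, hence not in $\Ch_t(A)$.
So $\zeta\mapsto[\zeta^\circ]$ embeds a subspace of codimension at most $I_T$ into a space of dimension $\beta(s,t)$.
There are therefore at most $\beta(s,t)+I_T$ such points.

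Next consider the points whose death simplex is moving.
Let $\zeta\neq0$ be a combination of their chains from (P1) satisfying \eqref{eq:split}.
Then $\partial(\zeta^\circ)$ is a cycle of $\Ch_s(A)$.
Suppose that it equals $\partial\zeta'$ with $\zeta'$ in $\Ch_t(A)$.
Then $\zeta^\circ-\zeta'$ is a cycle whose last simplex is one of these death simplices, which contradicts (P2).
The same dimension count applies, and \eqref{eq:rank} follows.

Since $\gamma>1$, we have $(e-b)^\gamma=\gamma(\gamma-1)\iint_{b\leq s<t<e}(t-s)^{\gamma-2}\,ds\,dt$.
Integrating \eqref{eq:rank} bounds the required sum by
\[
2\sum(\min\{e,T\}-b)_+^\gamma+2I_TT^\gamma,
\]
where the sum runs over the degree $q$ intervals of $A$, including the infinite one if $q=0$.
By \eqref{eq:small}, the intervals with $e\leq2T$ contribute at most $CT^\gamma\card A$.
At most $C\card A$ intervals have $b\leq T$ and $e>2T$ (compare \cite{EKK24}).
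Indeed, the inclusion $\{\rho_A\leq T\}\subset\{\rho_A\leq2T\}$ factors through a union of at most $C\card A$ grid cubes of diameter $T$.
Each of these intervals contributes at most $T^\gamma$.
\end{proof}

\section{Stability of the expectation of the PWK vector}\label{sec:stability}
For laws $\cP,\cQ$ of random nonempty finite subsets of $M$ and $1\leq p<\infty$, define
\[
A_p(\cP,\cQ)=\inf\bigg(\frac1m\,\E\Big[\sum_{x\in X}\rho_Y(x)^p+\sum_{y\in Y}\rho_X(y)^p\Big]\bigg)^{1/p},
\]
where the infimum is over all couplings of $X\sim\cP$ and $Y\sim\cQ$.
This replaces the maxima in the Hausdorff distance by averages.
Coupling the coordinates separately gives
\begin{equation}\label{eq:compare}
A_p(\otimes_i\mu_i,\otimes_i\nu_i)\leq2^{1/p}\,\overline W_p,\qquad\text{where }\ \overline W_p=\Big(\frac1m\sum_{i=1}^mW_p(\mu_i,\nu_i)^p\Big)^{1/p}.
\end{equation}

\begin{theorem}\label{thm:main}
Let $w$ vanish on the diagonal, let $L_\gamma<\infty$, and let $\E_{Y\sim\cQ}\card Y\leq Km$.
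Assume one of the following:
\begin{description}
\item[(a)] $\cP$ and $\cQ$ are regular, $p>1$, and $\gamma\geq0$;
\item[(b)] $\cP$ is regular, $p>1$, and either $d/2<\gamma\leq d$, or $d=2$ and $0\leq\gamma\leq2$;
\item[(c)] $\cP$ is upper regular, $d/2<\gamma<d$, and $p>d(q+2)/(d-\gamma)$.
\end{description}
Then
\[
\norm{\Phi(\cP)-\Phi(\cQ)}\leq C\,L_\gamma\,m^{1-\gamma/d}\,A_p(\cP,\cQ),
\]
where $C$ depends only on $M$, $\gamma$, $p$, $K$ and the constants $K_a$.
\end{theorem}

\begin{proof}
Fix a coupling.
Pair each point of $X$ with a nearest point of $Y$, and each point of $Y$ with a nearest point of $X$, using a measurable rule for ties and indices.
Apply Section \ref{sec:moving} to these pairs.
Put $\Delta^p=m^{-1}\E\sum_j\delta_j^p$ and $\bar n=\bar n(\tau)=m^{-1}\E n(\tau)$.
Then $\bar n\leq\min\{C,(\Delta/\tau)^p\}$.
It suffices to find $\theta>1/p$ such that
\begin{equation}\label{eq:goal}
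\E S_\gamma(\tau)\leq Cmh^\gamma\,\bar n(\tau)^\theta\qquad\text{for all }\tau .
\end{equation}
Indeed, we then have $\int_0^\infty\bar n^\theta\,d\tau\leq C\Delta$, and Proposition \ref{prop:speed} gives $\E\norm{V(X)-V(Y)}\leq CL_\gamma mh^\gamma\Delta$.
Here $V(X)$ is integrable, because its norm is bounded by a polynomial in $\card X$, and hence so is $V(Y)$.

Fix $\tau$ with $\bar n>0$ and write $Z=Z_\tau$.
Let $T=\lambda h$, where the number $\lambda\geq1$ will be chosen below.
Split $S_\gamma=S^-+S^+$ according to whether $e\leq T$ or $e>T$.
Choose a point of $\cN$ within distance $h$ of each moving point, and call the resulting set $\cN'$.
Then $\E\card\cN'\leq m\bar n$.

\medskip\noindent\emph{Case (c).}
A simplex counted by $I_T$ lies in $B(z,5T)$ for some $z\in\cN'$. Hence
\begin{equation}\label{eq:interface}
I_T\leq\sum_{z\in\cN'}N_X(z,5T)^{q+1}.
\end{equation}
Proposition \ref{prop:local}, together with \eqref{eq:moments} and \eqref{eq:holder}, gives
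\begin{equation}\label{eq:minus}
\E S^-\leq Cmh^\gamma\lambda^{\gamma+d(q+1)}\bar n^{1-\ee}.
\end{equation}
By \eqref{eq:large}, $S^+\leq CT^{\gamma-d}=Cmh^\gamma\lambda^{\gamma-d}$.
The choice $\lambda=\max\{1,\bar n^{-1/(d(q+2))}\}$ proves \eqref{eq:goal} with $\theta=\frac{d-\gamma}{d(q+2)}-\ee$.
This exceeds $1/p$ for small $\ee$.

\medskip\noindent\emph{Case (b) with $\gamma>d/2$.}
The bound \eqref{eq:minus} still holds.
If $\rho_Z(z)>T/2$, then either $\rho_X(z)>T/2$, or $z$ is within $T/2$ of the starting point $x_j$ of a moving point.
So \eqref{eq:large} and lower regularity give, for every $a\geq1$,
\[
\E S^+\leq Cmh^\gamma(\lambda^{-a}+\lambda^d\bar n).
\]
Take
\begin{equation}\label{eq:choice}
\lambda=\max\{1,\bar n^{-\ee}\},\qquad a=1/\ee .
\end{equation}
This proves \eqref{eq:goal} with an exponent $\theta$ that tends to $1$ as $\ee\to0$.

\medskip\noindent\emph{Case (b) with $d=2$.}
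We have $S_\gamma\leq h^\gamma S_0+h^{\gamma-2}S_2$, and $S_2$ has just been estimated.
It remains to estimate the number $S_0$ of active points.
Let $Z'$ consist of the moving points, together with the resting points that lie on the boundary of an empty ball which is centered in $M$ and contains a moving point.
By Proposition \ref{prop:block}, a moving essential simplex of $Z$ has the same block in $Z'$, so it is essential for $Z'$.
Planar Delaunay complexes have linear size, and hence $S_0\leq C\card Z'$.

Let $x$ be a resting point of $Z'$.
If its empty ball has radius at most $T$, then $x$ is within $2T$ of a moving point.
Otherwise, the segment from $x$ to the center contains a point $z'\in M$ with $|z'-x|=\rho_Z(z')=T$.
In that case either $x$ is within $2T$ of the starting point of a moving point, or $\rho_X(z')=T$.
Enlarge $\cN'$ to $\cN''$ by adding a net point within $h$ of each of these starting points. Then
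\[
\card Z'\leq n(\tau)+\sum_{z\in\cN''}N_X(z,3T)+\sum_{z\in\cN}\one_{\cE(X;z,T)}N_X(z,2T).
\]
By \eqref{eq:moments} and \eqref{eq:holder}, $\E S_0\leq Cm(\lambda^2\bar n^{1-\ee}+\lambda^{-a})$.
We conclude with \eqref{eq:choice}.

\medskip\noindent\emph{Case (a).}
We first show that $Z$ is regular, with constants independent of $\tau$.
If $x\in X$ is nearest to $z$, then
\[
\rho_Z(z)\leq\rho_X(z)+\rho_Y(x)\leq2\rho_X(z)+\rho_Y(z).
\]
This gives lower regularity.
If the segment from $x\in X$ to its nearest point of $Y$ meets $B(z,h)$, then $\rho_Y(x)\geq|x-z|-h$.
The number of such $x$ is therefore at most
\[
N_X(z,h)+\sum_{r=2h,4h,\ldots}N_X(z,r)\one_{\cE(Y;z,r)}.
\]
All moments of this sum are bounded, by \eqref{eq:moments} and the Cauchy--Schwarz inequality.
The same holds with $X$ and $Y$ exchanged, which gives upper regularity.

An active point with $e\leq T$ has a moving simplex with at most $q+2$ vertices, contained in $B(z,3T)$ for some $z\in\cN'$.
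By Proposition \ref{prop:block}, the death simplex of a point with $r/2<e\leq r$ has an empty ball of radius $e$ centered in $M$.
Distinct points have distinct simplices, so
\[
S^-\leq T^\gamma\sum_{z\in\cN'}N_Z(z,3T)^{q+2},\qquad
S^+\leq\sum_{r=2T,4T,\ldots}r^\gamma\sum_{z\in\cN}\one_{\cE(Z;z,r)}N_Z(z,2r)^{q+2}.
\]
By \eqref{eq:moments} and \eqref{eq:holder}, $\E S_\gamma\leq Cmh^\gamma(\lambda^{\gamma+d(q+2)}\bar n^{1-\ee}+\lambda^{-a})$.
The choice \eqref{eq:choice} completes the proof.
\end{proof}

Case (c) places no condition on the support of $\cP$ inside $M$, so it applies to i.i.d.\ samples from any bounded density.
The kernel and the weight may also depend on $m$.
When they are tuned to the spacing $h$ as in \eqref{eq:scaled}, the theorem reads $m^{-1}\norm{\Phi(\cP)-\Phi(\cQ)}\leq CA_p(\cP,\cQ)/h$.

For product measures we obtain the following improvement of \eqref{eq:kusano}, whose right hand side is $Cm^{1/p}\,\overline W_p$.

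\begin{corollary}\label{cor:product}
Let $u\mapsto k(\cdot,u)$ be bounded and Lipschitz, and let $w$ be $\pers^\alpha$ or $w_{\rm arc}$.
Suppose that $\alpha>1+d/2$, or that $d=2$ and $\alpha\geq1$.
If $\{\mu_i\}_{i=1}^m$ is balanced, then for all probability measures $\nu_1,\ldots,\nu_m$ on $M$ and all $p>1$,
\[
\norm{\Phi(\otimes_i\mu_i)-\Phi(\otimes_i\nu_i)}\leq C\,m^{(d+1-\alpha)_+/d}\;\overline W_p .
\]
If $\alpha>d+1$, this also holds for $p=1$.
The constant depends only on $M,K,k,w$ and $p$.
\end{corollary}

\begin{proof}
For $p>1$, use \eqref{eq:compare} and Theorem \ref{thm:main}(b) with $\gamma=\min\{\alpha-1,d\}$.

Now let $p=1$ and $\gamma=\alpha-1>d$.
Take independent pairs $(x_i,y_i)$ with marginals $\mu_i,\nu_i$ and $\E\delta_i=W_1(\mu_i,\nu_i)$, and apply Section \ref{sec:moving} to them.
Let $X^i=(x_j)_{j\neq i}$, which is regular and independent of $(x_i,y_i)$.
Put
\[
\Xi(X)=\max_{z\in\cN}\big(1+\rho_X(z)/h+N_X(z,h)\big),\qquad
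\Omega_i=\{z\in M:|z-x_i|\leq\rho_{X^i}(z)\},
\]
and split $S_\gamma$ at the random level $T=2h\,\Xi(X)$.

Since $N_X(z,5T)\leq C\Xi(X)^{d+1}$, Proposition \ref{prop:local} and \eqref{eq:interface} give $S^-\leq Cn(\tau)h^\gamma\Xi(X)^\kappa$, where $\kappa=\gamma+(d+1)(q+1)$.
Since $\rho_X\leq T/2$ on $M$, a point of $M$ with $\rho_{Z_\tau}>T/2$ lies in $\Omega_i$ for some moving index $i$.
So \eqref{eq:large} gives $S^+\leq C\sum_{i:\delta_i>\tau}\vol\Omega_i$.
We also have $\Xi(X)\leq2\Xi(X^i)$. Proposition \ref{prop:speed} now yields
\[
\norm{V(X)-V(Y)}\leq C\sum_{i=1}^m\delta_i\big(h^\gamma\,\Xi(X^i)^\kappa+\vol\Omega_i\big).
\]
Regularity gives $\E\,\Xi(X^i)^{a\kappa}\leq Cm$ for every $a\geq1$.
Taking $a$ large and using $\gamma>d$, we get $h^\gamma\E\,\Xi(X^i)^\kappa\leq Ch^\gamma m^{1/a}\leq C/m$.
Finally,
\[
\E[\vol\Omega_i\mid x_i,y_i]\leq C\int_{\R^d}\min\{1,(h/|z-x_i|)^{d+1}\}\,dz\leq C/m .
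\]
Taking expectations gives the bound $C\,\overline W_1$.
\end{proof}

\section{Stability for the unweighted kernel}\label{sec:unweighted}
If $w$ does not vanish on the diagonal, then $V$ jumps when a point enters or leaves the diagram.
For $q=1$ and $w=w_0$, this happens already when an obtuse triangle becomes acute.
No pathwise Lipschitz estimate is possible, but the jumps can be controlled in expectation.

\begin{theorem}\label{thm:unweighted}
Suppose that $L_0<\infty$, and put $B_0=\sup_u\norm{F(u)}$.
Let $\{\mu_i\}_{i=1}^m$ and $\{\nu_i\}_{i=1}^m$ be balanced, and let $\sum_i\mu_i$ and $\sum_i\nu_i$ have densities bounded by $Km$.
Then
\[
\norm{\Phi(\otimes_i\mu_i)-\Phi(\otimes_i\nu_i)}\leq Cm\,(L_0+B_0m^{1/d})\,\overline W_1,
\]
where $C$ depends only on $M$ and $K$.
\end{theorem}

\begin{proof}
The families $\mu_i^t=(1-t)\mu_i+t\nu_i$, $0\leq t\leq1$, satisfy the same hypotheses.
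Put $G_{i,t}(x)=\E V(X'\cup\{x\})$ with $X'\sim\otimes_{j\neq i}\mu_j^t$.
By multilinearity,
\[
\frac{d}{dt}\Phi(\otimes_i\mu_i^t)=\sum_i\int G_{i,t}\,d(\nu_i-\mu_i).
\]
Since $M$ is convex, it suffices to prove that
\begin{equation}\label{eq:G}
\norm{G_{i,t}(x)-G_{i,t}(y)}\leq C(L_0+B_0/h)\,\delta\qquad\text{whenever }0<\delta=|x-y|\leq h .
\end{equation}
Parametrize $[x,y]$ by $x_s=x+s\omega$, $0\leq s\leq\delta$, and put $Z_s=X'\cup\{x_s\}$.

\medskip\noindent\emph{Localization.}
Define
\[
R=\max\{\rho_{X'}(z)+h: z\in M,\ |z-x|\leq\rho_{X'}(z)+h\},
\]
and put $W=X'\cap B(x,2R)$ and $N=1+\card W$.
By Proposition \ref{prop:block}, if the ball of an essential simplex meets $[x,y]$, then it lies in $B(x,2R)$.
So an essential simplex that is not contained in $W\cup\{x_s\}$ has a block independent of $s$, and it is essential for all $s$.
It follows that the number $e(s)$ of essential simplices varies by at most $N^{d+1}$, and that at most $N^{d+1}$ of them contain $x_s$.
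Moreover, if $r/2<R\leq r$ with $r\in\{h,2h,4h,\ldots\}$, then $\cE(X';x,r)$ occurs.

\medskip\noindent\emph{Jumps.}
A family is in \emph{general position} if every subfamily of at most $d+1$ points is affinely independent and has no further point on its smallest circumsphere.
This holds for $X'$ almost surely.
Call $s$ \emph{exceptional} if it fails for $W\cup\{x_s\}$, and let $J$ be the number of exceptional values.
The last step of the proof shows that $J<\infty$ almost surely.

Suppose that $s$ is not exceptional and that the ball of a simplex $\sigma$ of $Z_s$ is empty.
The points in this ball all belong to $X'$ or all belong to $W\cup\{x_s\}$, so they are in general position.
By Carath\'eodory's theorem, the center lies in the relative interior of the convex hull of an affinely independent subset of $\sigma$.
By general position, the ball contains no other point.
Hence this subset is $\sigma$, its block is $\{\sigma\}$, and $\sigma$ is essential.
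This configuration persists under small changes of $s$, and having a ball that is not empty is also an open condition.
Thus $e(s)$ is locally constant away from the exceptional values.

Let $s$ tend to some $s_0$ from one side.
By stability, the diagram of $Z_s$ in each degree consists of points converging to those of $Z_{s_0}$, together with surplus points tending to the diagonal.
The total surplus over all degrees is $(e(s)-e(s_0))/2$.
So $V(Z_s)$ is continuous at nonexceptional values.
At an exceptional value, its two one-sided jumps have total norm at most $B_0N^{d+1}$.
Between the jumps, the proof of Proposition \ref{prop:speed} bounds the speed by $L_0N^{d+1}$.
Therefore
\begin{equation}\label{eq:jumps}
\norm{V(Z_\delta)-V(Z_0)}\leq N^{d+1}(L_0\delta+B_0J).
\end{equation}

\medskip\noindent\emph{Expectation.}
Summing over the dyadic ranges of $R$ and using \eqref{eq:moments}, we get $\E N^{d+1}\leq C$.

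For $1\leq j\leq d+1$, the tuples $(v_1,\ldots,v_j)$ for which $(0,v_1,\ldots,v_j)$ is not in general position form a semialgebraic null set.
This set lies in the zero set of a nonzero polynomial $P_j$ that depends only on $d$ and $j$.
Put
\[
J_j(v)=\card\{s\in[0,\delta]:P_j(v_1-x_s,\ldots,v_j-x_s)=0\}.
\]
Then $J$ is at most the sum of $J_j(v)$ over all $j$ and all $j$-tuples $v$ of distinct members of $W$.
Almost every line parallel to $(\omega,\ldots,\omega)$ contains at most $\deg P_j$ zeros of $P_j$.
By Fubini's theorem,
\[
\int_{B(x,2r)^j}J_j(v)\,dv\leq Cr^{dj-1}\delta .
\]
For a fixed tuple of $j$ indices, let $X''$ be $X'$ with these indices deleted.
It is regular and independent of the tuple.
If $r/2<R\leq r$, then $\cE(X'';x,r)$ occurs and $N\leq N_{X''}(x,2r)+d+2$.
By \eqref{eq:moments},
\[
\E\big[(N_{X''}(x,2r)+d+2)^{d+1}\one_{\cE(X'';x,r)}\big]\leq C(r/h)^{-a}\qquad\text{for every }a\geq1 .
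\]
The joint densities of all $j$-tuples sum to at most $(Km)^j$.
Taking $a=d(d+1)$, we obtain
\[
\E[N^{d+1}J]\leq C\sum_{r=h,2h,4h,\ldots}\ \sum_{j=1}^{d+1}m^jr^{dj-1}\delta\,(r/h)^{-a}\leq C\delta/h .
\]
Together with \eqref{eq:jumps}, this proves \eqref{eq:G}.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Optimality}
In this subsection $M$ is a cube and $k\equiv1$, so that $V(X)=\sum_{u\in D(X)}w(u)$.

\begin{example}[The power of $m$]\label{ex:grid}
Consider a cubical grid with $n^d$ points and spacing $s$.
For radii in $[s\sqrt j/2,s\sqrt{j+1}/2)$, the union of balls retracts onto the $j$-skeleton of the grid.
Its diagram therefore consists of $(\binom{d-1}{q}+o(1))n^d$ copies of $(s\sqrt q/2,s\sqrt{q+1}/2)$; compare \cite{HST18}.

Let $X$ and $Y$ be the grids with $m=(2n)^d$ and $n^d$ points filling $M$.
Both are regular, and $A_p\leq Ch$ for all $p$.
Let $\ell\asymp h$ be the common persistence of the points of $D(X)$, and take $w=\min\{\pers,\ell\}^{\gamma+1}$.
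Then $L_\gamma\leq2(\gamma+1)$ and, for large $n$,
\[
|V(X)-V(Y)|\geq cmh^{\gamma+1}\geq c'm^{1-\gamma/d}A_p .
\]
So the exponent in Theorem \ref{thm:main} is optimal in all three cases.
If $\gamma\neq d-1$, the fixed weight $\pers^{\gamma+1}$ gives the same lower bound.
Repeating each point of $Y$ exactly $2^d$ times turns this into an example of balanced product measures with $\overline W_p\leq Ch$.
\end{example}

\begin{example}[An assumption on $\mu$ is needed]\label{ex:outlier}
Let $w=\pers^\alpha$ with $\alpha>d+1$, and let $v_0,\ldots,v_{q+1}$ span a regular simplex in the interior of $M$.
Let $\mu$ be uniform on $B(v_0,\eta)$, and put
\[
\nu=\Big(1-\frac{q+1}m\Big)\mu+\frac1m\sum_{j=1}^{q+1}\delta_{v_j}.
\]
Summing \eqref{eq:shell} over the dyadic scales $r\leq\eta$ gives $\Phi(\mu^{\otimes m})\leq C\eta^{\alpha-d}$.
With probability bounded below, a sample from $\nu^{\otimes m}$ is within Hausdorff distance $\eta$ of $\{v_0,\ldots,v_{q+1}\}$.
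For a small fixed $\eta$, stability then gives $\Phi(\nu^{\otimes m})-\Phi(\mu^{\otimes m})\geq c$, whereas $W_p(\mu,\nu)\leq Cm^{-1/p}$.
So the factor $m^{1/p}$ cannot be removed from \eqref{eq:kusano} for all pairs of distributions.
\end{example}

\begin{example}[The threshold $d/2$]\label{ex:spheres}
We adapt the orthogonal circles of Edelsbrunner and Pach \cite{EP23}.
Let $M=[-1,1]^d$, and suppose that $a=\lfloor d/(q+1)\rfloor-1\geq1$.
Take the unit $a$-spheres of $q+1$ mutually orthogonal subspaces.
In a fixed small cap of each sphere, place $n$ points at mutual distances at least $cn^{-1/a}$.
Let $Y$ be the resulting set of $m=(q+1)n$ points.

For a simplex $\sigma$ of radius $r$, put $\varphi(\sigma)=(1-r^2)^{-1}$, and set $\varphi(\emptyset)=0$.
Since $Y$ lies on the unit sphere, $\varphi(\sigma)$ is the inverse square of the distance from the origin to the convex hull of $\sigma$.
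By orthogonality, $\varphi$ is additive over the $q+1$ spheres.
It is also bounded, by the choice of the caps.
The augmented chain complex of $Y$, filtered by $\varphi$, is thus the tensor product of the complexes of the $q+1$ parts.

Each factor has $n-1$ interval summands in degree $0$ of length at least $cn^{-2/a}$.
The product of one such summand from each factor contains an interval in degree $q$ whose length is the least of their lengths.
Hence, for $w=\pers^{\gamma+1}$,
\[
V(Y)\geq cm^{q+1-2(\gamma+1)/a}.
\]
The conclusion of Theorem \ref{thm:main}, with a grid as $X$, would give $V(Y)\leq Cm$.
So it fails for arbitrary $\cQ$ when $\gamma<qa/2-1$.
For $q+1=\lfloor\sqrt d\rfloor$, this bound is $d/2-O(\sqrt d)$.
\end{example}

\subsection{Mat\'ern hard-core point process}
Let $X$ be a Poisson process of intensity $m$ on $M$, with independent uniform labels, and let $0<\kappa\leq1$.
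The type I thinning deletes each point that has another point within distance $\kappa h$.
The type II thinning deletes it only if such a neighbor has a larger label.
Add one fixed point to each set so that none is empty, and call the three laws $\cP$, $\cP_{\rm I}$ and $\cP_{\rm II}$.

These laws are regular, uniformly in $\kappa$.
Upper regularity is inherited from $X$.
For lower regularity, note that the points with no neighbor within distance $h$ are always kept.
Such points occur in well separated balls of radius $h$ independently, with probability bounded below.
This argument is unaffected by inserting three points into $X$.

A deleted point has a neighbor within $\kappa h$.
For type II, it has either a retained point within $\kappa h$ or two other points within $2\kappa h$.
The Mecke formula therefore gives
\[
A_p(\cP,\cP_{\rm I})^p\leq Ch^p\kappa^d,\qquad A_p(\cP,\cP_{\rm II})^p\leq Ch^p(\kappa^{d+p}+\kappa^{2d}).
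\]
For the kernel and weight of \eqref{eq:scaled} and $1<p\leq d$, Theorem \ref{thm:main}(a) yields
\[
m^{-1}\norm{\Phi(\cP)-\Phi(\cP_{\rm I})}\leq C\kappa^{d/p},\qquad
m^{-1}\norm{\Phi(\cP)-\Phi(\cP_{\rm II})}\leq C\kappa^{1+d/p}.
\]
The additional factor $\kappa$ is consistent with the experiment in \cite[Section 6.3]{Ku18}.
There, weights vanishing on the diagonal distinguished the Poisson process from type I but not from type II.

\section{Conclusion}
For regular random point sets, the optimal Lipschitz constant of the expected PWK vector over weights of order $\alpha\geq1$ has order $m^{(d+1-\alpha)/d}$.
For the weights treated in \cite{Ku18}, an assumption on just one of the two distributions removes the factor $m^{1/p}$.
With bounded densities, the expectation is Lipschitz even for the unweighted kernel.
We have not determined the exact range of $\gamma$ in Theorem \ref{thm:main}(b) for $d\geq3$, or the smallest admissible $p$ in Theorem \ref{thm:main}(c).

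\end{document}
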